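\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\pr}{\mathbin{\Downarrow}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}

\begin{document}

\title{Directional and Existential $k$-Hyperarc Consistency\\ over Divisible Residuated Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bova proposed an algorithm to enforce $k$-hyperarc consistency on soft constraint problems over divisible residuated lattices (DRLs) in $O(e^2d^{k+1})$ operations, for $e$ constraints and domains of size at most $d$. We show that his statement holds exactly when the DRL is a chain, and we strengthen it after rewriting the property with joins, which changes nothing on chains.

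Our results are the following. $(i)$ Over every DRL, $O(2^ked^k)$ algebra operations enforce the join form of $k$-hyperarc consistency together with directional and node consistency. $(ii)$ Over finite DRLs, presented as poset products of chains with sizes in binary, existential consistency can be enforced as well, in polynomial time. In particular, existential directional arc consistency (EDAC) can be enforced in polynomial time on integer costs written in binary, without introducing fractions. $(iii)$ The second result does not extend to all DRLs: over a certain infinite $MV$-chain, a binary problem on eight ordered variables has no equivalent binary EDAC problem.
\end{abstract}

\section{Introduction}

In a soft constraint satisfaction problem (soft CSP), each constraint grades the assignments to a few variables by elements of an ordered \emph{valuation structure}, and one looks for a complete assignment whose combined grade is maximal. An \emph{enforcing} algorithm moves grades among the constraints, without changing the combined grade of any assignment, until a \emph{local consistency} property holds. What accumulates in the nullary and unary constraints then serves as a bound during search. One wants the property to be strong, the algorithm to be fast, and the class of valuation structures to be large.

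Bova \cite{Bov08} proposed \emph{divisible residuated lattices} (DRLs) as such a class. They include Heyting algebras, the chains used for weighted and fuzzy constraints, and all products of these. His main theorem states that over every DRL, \emph{$k$-hyperarc consistency} can be enforced in $O(e^2d^{k+1})$ operations, where $e$ is the number of constraints and $d$ bounds the domain sizes. The property asks that every value have, in every constraint of arity at most $k$, a tuple that supports it at no further cost. The proof treats a maximal element of a set of grades as its greatest element. This step cannot be repaired: the statement fails over every DRL that is not a chain (Proposition~\ref{prop:necessity}). We therefore let the tuples support a value collectively, through the join of their grades. On chains the two definitions agree.

On chains, stronger properties are known. Cooper and Schiex \cite{CS04} enforce generalized arc consistency over fair valuation structures, and also study \emph{directional} arc consistency. For binary problems, the conjunction of the two (FDAC) takes time $O(ed^2)$ when combination is strictly monotonic \cite{Coo03}, and time $O(end^3)$, value deletion included, on weighted problems with $n$ variables \cite{LS03}. Weighted versions for higher arities appear in \cite{LL12}, and a directional condition alone can be enforced in time $O(ed^k)$ \cite{ABB15}. Cooper \cite{Coo05} treats higher order consistency over discrete valuation structures. Adding an \emph{existential} condition to FDAC gives EDAC, enforced in time $O(ed^2\max\{nd,m\})$ on integer costs bounded by $m$ \cite{GHZL05}. This bound is exponential in the length of $m$. Linear programming finds an optimal redistribution of costs in polynomial time \cite{CGS07,CGS10}, but it produces fractions, and so leaves the valuation structure. For partial orders, Bistarelli and Gadducci \cite{BG06} introduced the local step that projects by a join and compensates by a residuum, and Gadducci and Santini \cite{GS21} extended mini-bucket elimination \cite{DR03} to residuated monoids.

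Our first result (Theorem~\ref{theor:main}) is that over \emph{every} DRL, hyperarc, directional and node consistency can be enforced simultaneously by $O(2^ked^k)$ algebra operations. For fixed $k$ this is proportional to the size of $e$ tables of arity $k$. It saves a factor $ed$ on the bound of \cite{Bov08} and yields a stronger property. The algorithm follows the pattern of \cite{Coo03} and of mini-buckets: it visits the variables once, from last to first. The difficulty is that a DRL need be neither cancellative nor totally ordered, so that a later division can destroy a support established earlier. We prove that dividing a finite family by its join leaves a family whose join is \emph{idempotent} (Lemma~\ref{lemma:division}), and we use these idempotents to restrain all later divisions. They play the role that absorbing valuations play on chains in \cite{CS04}.

Our second result (Theorem~\ref{theor:finite}) adds the existential condition, for all arities and all finite DRLs, in time polynomial in the problem and in a succinct presentation of the algebra. To our knowledge, a polynomial bound is new already for EDAC on binary weighted problems with integer costs. The method is to round a solution of the linear program of \cite{CGS07}, after which only polynomially many local improvements are possible.

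Our third result (Theorem~\ref{theor:limit}) shows that the first two have no common generalization. For a fixed order of the variables, an equivalent binary EDAC problem need not exist over an infinite $MV$-chain. Over finite chains, no number of algebra operations independent of the chain suffices to compute one.

\subsubsection*{Outline}
Section~\ref{sect:csp} fixes the notation for soft CSPs, and Section~\ref{sect:drl} collects the algebra. Section~\ref{sect:dir} gives the algorithm for arbitrary DRLs. Section~\ref{sect:finite} treats existential consistency over finite DRLs, and Section~\ref{sect:limit} contains the negative result.

\section{Soft Constraint Satisfaction Problems} \label{sect:csp}

This section recalls the framework of \cite{Bov08} and adds some notation for tables.

A \emph{valuation structure} $\mathbf{A}$ is a poset with greatest element $\top$ and least element $\bot$, carrying a commutative, associative, monotone operation $\odot$ with identity $\top$. Thus a product lies below each of its factors.

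A \emph{CSP} $\mathbf{P}=(X,D,P,\mathbf{A})$ has variables $X=[n]=\{1,\dots,n\}$, taken in their natural order, and nonempty finite domains $D_i$ of size at most $d$. For $Y\subseteq X$ put $l(Y)=\prod_{i\in Y}D_i$. A \emph{table} on $Y$ is a map $l(Y)\to A$, listed explicitly. The set $P$ consists of $e$ tables $C_Y$, the \emph{constraints}; $Y$ is the \emph{scope} of $C_Y$ and $|Y|$ is its \emph{arity}. A constraint is \emph{trivial} if it is constantly $\top$. By combining constraints and adding trivial ones, we assume that the scopes are distinct and include $\emptyset$ and all singletons. We write $C_i$ for $C_{\{i\}}$.

The \emph{value} of $t\in l(X)$ is $\bigodot_{C_Y\in P}C_Y(t|_Y)$, which is at most $C_\emptyset$. Two CSPs with the same $X$, $D$ and $\mathbf{A}$ are \emph{equivalent} if every $t$ has the same value in both.

Operations and inequalities between tables are read pointwise, on the union of their scopes. If $\mathbf{A}$ has joins, $F$ is a table on $Y$ and $Z\subseteq Y$, then $F\pr Z$ is the table on $Z$ given by
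$$(F\pr Z)(u)=\bigvee\{F(t)\mid t\in l(Y),\ t|_Z=u\}.$$

Throughout, $k\geq 2$ and $\Sc$ is the set of scopes of size at most $k$. Our algorithms leave constraints of larger arity untouched. For nonempty $Y\in\Sc$ we put
$$Y^-=Y\setminus\{\max Y\},\qquad B_Y=\bigodot\{C_Z\mid Z\in\Sc,\ \max Y\in Z\subseteq Y\}.$$
So $B_Y$ collects what is paid inside $Y$ when its last variable is assigned.

\section{Divisible Residuated Lattices} \label{sect:drl}

This section defines DRLs, proves the lemma on which the first algorithm rests, and describes the finite DRLs.

\begin{definition}[DRL]
A \emph{DRL} is an algebra $(A,\vee,\wedge,\odot,\rightarrow,\top,\bot)$ in which $(A,\vee,\wedge,\top,\bot)$ is a bounded lattice, $(A,\odot,\top)$ is a commutative monoid, and
$$x\odot z\leq y\iff z\leq x\rightarrow y,\qquad\quad x\odot(x\rightarrow y)=x\wedge y.$$
These laws are called \emph{residuation} and \emph{divisibility}.
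\end{definition}

By residuation, $\odot$ distributes over joins, hence is monotone, and $x\rightarrow(y\rightarrow z)=(x\odot y)\rightarrow z$. An element $g$ is \emph{idempotent} if $g\odot g=g$. Products of idempotents are idempotent. The next fact is standard.

\begin{fact} \label{fact:idem}
If $g$ is idempotent, then $g\odot x=g\wedge x$ for all $x$. In particular, $x\leq g\leq y$ implies $x\odot y=x$.
\end{fact}
\begin{proof}
We have $g\wedge x=g\odot g\odot(g\rightarrow x)=g\odot(g\wedge x)\leq g\odot x\leq g\wedge x$. If $x\leq g\leq y$, then $x=x\odot g\leq x\odot y\leq x$.
\end{proof}

\begin{lemma}[Division] \label{lemma:division}
In a DRL, let $(c_t)$ be a finite nonempty family, and let $g_t\geq c_t$ be idempotents. Put
$$x=\bigvee_t c_t,\qquad q_t=g_t\odot(x\rightarrow c_t),\qquad s=\bigvee_t q_t.$$
Then $x\odot q_t=c_t$ and $c_t\leq q_t\leq g_t$ for all $t$. Moreover, $x\leq s$ and $s$ is idempotent.
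\end{lemma}
\begin{proof}
By divisibility and Fact~\ref{fact:idem}, $x\odot q_t=g_t\odot c_t=c_t$. Hence $c_t\leq q_t\leq g_t$. Taking joins gives $x\odot s=x$, so $x\leq s$.

Let $r_t=x\rightarrow c_t$. Then $s\rightarrow r_t=(s\odot x)\rightarrow c_t=r_t$, and so $s\odot r_t=s\wedge r_t$ by divisibility. By Fact~\ref{fact:idem},
$$s\odot q_t=g_t\odot(s\wedge r_t)=s\wedge g_t\wedge r_t=s\wedge q_t=q_t.$$
Taking joins once more gives $s\odot s=s$.
\end{proof}

\begin{example}[Cost Chains] \label{ex:chains}
Let $\Gamma$ be a totally ordered abelian group and let $0<m\in\Gamma$. The interval $[0,m]$ of \emph{costs}, with the order reversed, is a DRL $\mathbf{W}(\Gamma,m)$ in which $\top=0$, $\bot=m$, and
$$x\vee y=\min(x,y),\quad x\odot y=\min(x+y,m),\quad x\rightarrow y=\max(y-x,0).$$
It is an $MV$-chain, and a fair valuation structure in the sense of \cite{CS04}. \emph{Weighted} CSPs are those over $\mathbf{W}_m=\mathbf{W}(\mathbb{Z},m)$. Similarly, $\mathbb{N}\cup\{\infty\}$ with the order reversed and with addition is a DRL $\mathbf{W}_\infty$.
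\end{example}

\begin{fact}[Jipsen and Montagna] \label{fact:poset}
For every finite DRL $\mathbf{A}$ there are a finite poset $\Pi$ and positive integers $(m_p)_{p\in\Pi}$ such that, up to isomorphism,
$$A=\Big\{x\in\prod_{p\in\Pi}W_{m_p}\ \Big|\ \text{if } p<q \text{ and } x_q\neq 0\text{, then } x_p=m_p\Big\},$$
with $\odot$ and $\vee$ computed coordinatewise.
\end{fact}

This is \cite[Theorem~33]{JM09}; see also \cite[Lemmas~3.1, 3.3 and 3.8]{Fus22}. We call $\Pi$, together with the numbers $m_p$ in binary, a \emph{poset product presentation} of $\mathbf{A}$.

\section{Enforcing Directional $k$-Hyperarc Consistency\\ over Divisible Residuated Lattices} \label{sect:dir}

This section introduces the consistency properties, compares them with the definition in \cite{Bov08}, and gives the algorithm for arbitrary DRLs.

\begin{definition}[Full Directional $k$-Hyperarc Consistency] \label{def:cons}
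A CSP is \emph{$k$-hyperarc consistent} if
\begin{equation} \tag{H} \label{eq:H}
C_i=C_i\odot(C_Y\pr\{i\})\qquad\text{whenever } i\in Y\in\Sc \text{ and } |Y|\geq 2.
\end{equation}
It is \emph{fully directionally $k$-hyperarc consistent} if in addition
\begin{equation} \tag{D} \label{eq:D}
C_U=C_U\odot(B_Y\pr U)\qquad\text{whenever } U,Y\in\Sc,\ Y\neq\emptyset \text{ and } U\subseteq Y^-.
\end{equation}
\end{definition}

For $Y=\{j\}$, condition \eqref{eq:D} is node consistency: $C_\emptyset=C_\emptyset\odot\bigvee_bC_j(b)$. For $Y=\{i,j\}$ with $i<j$ and $U=\{i\}$, it is directional arc consistency.

The definition in \cite{Bov08} requires, for $i$ and $Y$ as in \eqref{eq:H} and every $a$ with $C_i(a)>\bot$, a single $t\in l(Y)$ such that $t_i=a$ and $C_i(a)=C_i(a)\odot C_Y(t)$. We call this the \emph{witnessed} form of \eqref{eq:H}. Finite joins in a chain are attained, so the two forms coincide on chains. The next proposition shows that both the joins and divisibility are needed.

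\begin{proposition} \label{prop:necessity}
Let $\mathbf{A}$ be a valuation structure.
\begin{enumerate}
\item[$(i)$] If every two-variable CSP over $\mathbf{A}$ is equivalent to one satisfying the witnessed form of \eqref{eq:H}, then $\mathbf{A}$ is a chain.
\item[$(ii)$] Suppose that $\mathbf{A}$ is a finite lattice and that $\odot$ distributes over $\vee$. If every two-variable CSP over $\mathbf{A}$ is equivalent to one satisfying \eqref{eq:H}, then $\mathbf{A}$ is a reduct of a DRL.
\end{enumerate}
\end{proposition}
\begin{proof}
Given $x,y\in A$, take domains $\{0,1\}$ and a single nontrivial constraint, which grades $(0,0),(0,1),(1,0),(1,1)$ by $\top,\top,x,y$. Consider an equivalent CSP, adding a trivial binary constraint if it has none. The first two assignments force $C_\emptyset=C_2(0)=C_2(1)=\top$. Writing $u=C_1(1)$ and $c_b=C_{\{1,2\}}(1,b)$, we get
$$u\odot c_0=x,\qquad u\odot c_1=y.$$

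$(i)$ The witnessed form gives $u\in\{x,y\}$, and this holds also if $u=\bot$. Since $x,y\leq u$, the elements $x$ and $y$ are comparable.

$(ii)$ Condition \eqref{eq:H} gives $u=x\vee y$. Hence every $y\leq x$ has the form $x\odot c$. By finiteness and distributivity, $x\rightarrow y=\bigvee\{z\mid x\odot z\leq y\}$ satisfies residuation. For arbitrary $x,y$, write $x\wedge y=x\odot c$. Then $c\leq x\rightarrow y$, so $x\wedge y\leq x\odot(x\rightarrow y)\leq x\wedge y$.
\end{proof}

From now on $\mathbf{A}$ is a DRL. With each $Y\in\Sc$ the algorithm stores a \emph{guard}, that is, a table $G_Y$ of idempotents such that $C_Y\leq G_Y$. Initially $G_Y$ is constantly $\top$, although the proofs apply to any initial guards. Let $\Sc_j$ be the set of $Y\in\Sc$ with $|Y|\geq2$ and $\max Y=j$, and let $\Mc_j$ be the set of its maximal members under inclusion. The two subprocedures, defined for $Z\subsetneq Y$ in $\Sc$, are guarded versions of those in \cite{CS04,BG06}.

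\begin{description}
\item[Algorithm:] \textsc{Sweep}
\item[Input:] A CSP $\mathbf{P}$ over a DRL.
\item[Output:] An equivalent CSP with the same scopes, satisfying \eqref{eq:H} and \eqref{eq:D}.
\end{description}

\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
\textsc{Sweep}$(\mathbf{P})$\\
1 \> \textbf{for} $j\leftarrow n$ \textbf{downto} $1$ \textbf{do}\\
2 \> \> \textbf{foreach} $Y\in\Mc_j$ and $Z\in\Sc_j$ with $Z\subsetneq Y$ \textbf{do} \textsc{Extend}$(Z,Y)$\\
3 \> \> \textbf{foreach} $Y\in\Mc_j$ \textbf{do} \textsc{Project}$(Y,\{j\})$\\
4 \> \> \textbf{foreach} $Y\in\Mc_j$ \textbf{do}\\
5 \> \> \> \textsc{Extend}$(\{j\},Y)$\\
6 \> \> \> \textbf{foreach} $U\in\Sc$ with $U\subseteq Y^-$ \textbf{do} \textsc{Project}$(Y,U)$\\
7 \> \> \> \textsc{Project}$(Y,\{j\})$\\
8 \> \> \textbf{endforeach}\\
9 \> \> \textsc{Project}$(\{j\},\emptyset)$\\
10 \> \textbf{endfor}\\[1.5ex]
\textsc{Project}$(Y,Z)$\\
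11 \> $F\leftarrow C_Y\pr Z$\\
12 \> $C_Y\leftarrow G_Y\odot(F\rightarrow C_Y)$\\
13 \> $C_Z\leftarrow C_Z\odot F$\\
14 \> $G_Z\leftarrow G_Z\odot(C_Y\pr Z)$\\[1.5ex]
\textsc{Extend}$(Z,Y)$\\
15 \> $C_Y\leftarrow C_Y\odot C_Z$\\
16 \> $G_Y\leftarrow G_Y\odot G_Z$\\
17 \> $C_Z\leftarrow G_Z$
\end{tabbing}

The algorithm never compares two grades, so the same sequence of operations serves every DRL. As in the bound of \cite{Bov08}, each algebra operation counts as one step.

\begin{lemma}[Complexity] \label{lemma:time}
\textsc{Sweep} performs $O\big(\sum_{Y\in\Sc}\min(2^{|Y|},e)\,|l(Y)|\big)$ algebra operations, hence $O(2^ked^k)$.
\end{lemma}
\begin{proof}
A call whose larger argument is $Y$ takes $O(|l(Y)|)$ operations. Each proper subset of $Y$ in $\Sc$ is the smaller argument of at most three such calls.
\end{proof}

\begin{lemma}[Invariants] \label{lemma:inv}
Both subprocedures leave $C_Y\odot C_Z$ unchanged, keep each guard idempotent and above its constraint, and never raise a guard. Moreover, \textsc{Project}$(Y,Z)$ does not lower $C_Y$, and it ends with $G_Z\leq C_Y\pr Z$.
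\end{lemma}
\begin{proof}
For \textsc{Extend}, use monotonicity and $C_Z\odot G_Z=C_Z$. For \textsc{Project}, fix $u\in l(Z)$ and apply Lemma~\ref{lemma:division} to $c_t=C_Y(t)$ and $g_t=G_Y(t)$, for the tuples with $t|_Z=u$. The call replaces $c_t$ by $q_t$, multiplies $C_Z(u)$ by $x$, and multiplies $G_Z(u)$ by the idempotent $s\geq x$. All the claims follow.
\end{proof}

\begin{lemma}[Soundness] \label{lemma:sound}
The output of \textsc{Sweep} is equivalent to the input and satisfies \eqref{eq:H} and \eqref{eq:D}.
\end{lemma}
\begin{proof}
Equivalence follows from Lemma~\ref{lemma:inv}, which we use freely below. Consider the iteration of the main loop for $j$, and fix $Y\in\Mc_j$.

After Line~2, every $Z\in\Sc_j$ with $Z\subsetneq Y$ satisfies $G_Y\leq G_Z=C_Z$, and $Z$ is never an argument again. From then on, by Fact~\ref{fact:idem},
\begin{equation} \label{eq:merge}
C_Y\leq C_Z\ \text{ for all such } Z,\qquad\text{and}\qquad B_Y=C_Y\odot C_j.
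\end{equation}
The call for $Y$ on Line~3 establishes
\begin{equation} \label{eq:last}
G_j\leq C_Y\pr\{j\}.
\end{equation}
Afterwards $C_Y$ changes only during the pass of Lines~5--7 for $Y$, and Line~7 establishes \eqref{eq:last} again. Since guards never rise, \eqref{eq:last} holds at the start of that pass and at all times after it.

\emph{The pass for $Y$, taken as a whole, does not lower $C_j$.} Let $c$, $u$, $g$ be the tables $C_Y$, $C_j$, $G_j$ at its start, so that $u\leq g\leq c\pr\{j\}$. Just before Line~7 we have $C_j=g$ and $C_Y\geq c\odot u$. By distributivity and Fact~\ref{fact:idem}, after Line~7,
$$C_j\geq g\odot u\odot(c\pr\{j\})=u.$$

\emph{After the pass for $Y$, every $U\in\Sc$ with $U\subseteq Y^-$ satisfies}
\begin{equation} \label{eq:full}
G_U\leq(C_Y\odot C_j)\pr U.
\end{equation}
Indeed, throughout Line~6 we have $C_Y\leq G_Y\leq G_j=C_j$, and so $C_Y\odot C_j=C_Y$. Hence \textsc{Project}$(Y,U)$ establishes \eqref{eq:full}. The remaining calls on Line~6 do not lower $C_Y$, and Line~7 preserves $C_Y\odot C_j$.

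The later passes and Line~9 leave $C_Y$ unchanged and do not lower $C_j$. The later iterations of the main loop touch no table whose scope contains $j$. Therefore \eqref{eq:merge}, \eqref{eq:last} and \eqref{eq:full} hold in the output. So does the inequality $G_\emptyset\leq C_j\pr\emptyset$, established on Line~9.

Now let $Z\in\Sc_j$, and choose $Y\in\Mc_j$ containing $Z$. Then $C_Y\leq C_Z$ by \eqref{eq:merge}, and $B_Y\leq B_Z$ because every factor of $B_Z$ is a factor of $B_Y$. For $U\in\Sc$ with $U\subseteq Z^-$ we obtain
$$C_j\leq G_j\leq C_Z\pr\{j\},\qquad C_U\leq G_U\leq B_Z\pr U,\qquad C_\emptyset\leq G_\emptyset\leq C_j\pr\emptyset.$$
By Fact~\ref{fact:idem}, the first gives \eqref{eq:H} for the last variable of $Z$, and the second gives \eqref{eq:D} for $Z$. The third, which holds for every $j$, gives \eqref{eq:D} for $\{j\}$. Finally, \eqref{eq:H} for $i\in Z^-$ follows from \eqref{eq:D} with $U=\{i\}$, since $B_Z\leq C_Z$.
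\end{proof}

\begin{theorem} \label{theor:main}
Let $\mathbf{P}$ be a CSP over any DRL. With $O(2^ked^k)$ algebra operations, \textsc{Sweep} computes a fully directionally $k$-hyperarc consistent CSP that is equivalent to $\mathbf{P}$ and has the same scopes. Over a chain, the output also satisfies the witnessed form of \eqref{eq:H}.
\end{theorem}

Condition \eqref{eq:D} says most when $\Sc$ is \emph{prefix closed}, that is, closed under $Y\mapsto Y^-$. This can be arranged beforehand by adding trivial constraints. By Lemma~\ref{lemma:time} and the inequality $\sum_{r\leq k}(2d)^r\leq2(2d)^k$, the bound of Theorem~\ref{theor:main} then still holds with the original $e$.

\begin{corollary} \label{cor:prefix}
Suppose that $\Sc$ is prefix closed and that \eqref{eq:H} and \eqref{eq:D} hold. For $Y\subseteq X$, let $V_Y=\bigodot\{C_Z\mid Z\in\Sc,\ Z\subseteq Y\}$.
\begin{enumerate}
\item[$(i)$] $C_\emptyset=V_Y\pr\emptyset$ for every $Y\in\Sc$.
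\item[$(ii)$] $C_i=C_i\odot\big((C_Y\odot\bigodot_{j\in Y,\,j>i}C_j)\pr\{i\}\big)$ whenever $i\in Y\in\Sc$ and $|Y|\geq2$.
\item[$(iii)$] If all arities are at most $k$ and $|\Mc_j|\leq1$ for all $j$, then $C_\emptyset$ is the join of the values of all complete assignments.
\end{enumerate}
\end{corollary}
\begin{proof}
For an initial segment $U$ of $Y\in\Sc$, let $R_{U,Y}$ be the product of $C_U$ and all $C_Z$ with $Z\subseteq Y$ and $Z\not\subseteq U$. If $Y\neq U$, then $R_{U,Y}=R_{U,Y^-}\odot B_Y$, and $C_{Y^-}$ is a factor of $R_{U,Y^-}$. So \eqref{eq:D} gives $R_{U,Y}\pr Y^-=R_{U,Y^-}$. By induction, $R_{U,Y}\pr U=C_U$. The case $U=\emptyset$ is $(i)$.

In $(ii)$, the case $i=\max Y$ is \eqref{eq:H}. Otherwise take $U=Y\cap[i]$, so that $R_{U,Y}\leq C_U\odot C_Y\odot\bigodot_{j\in Y,\,j>i}C_j$. If $U=\{i\}$, the claim follows at once. If $|U|\geq2$, it follows from \eqref{eq:H} for $U$, which gives $C_i=C_i\odot(R_{U,Y}\pr\{i\})$.

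For $(iii)$, let $Y$ be the greatest scope with last variable $j$. Then $V_{[j]}=V_{[j-1]}\odot B_Y$, and $C_{Y^-}$ is a factor of $V_{[j-1]}$. Hence $V_{[j]}\pr[j-1]=V_{[j-1]}$ for all $j$, and $V_X\pr\emptyset=C_\emptyset$.
\end{proof}

By $(i)$, no equivalent rewriting of the subproblem on a scope in $\Sc$ can tighten $C_\emptyset$, a local optimality akin to the arc irreducibility of \cite{CS04}. Item $(ii)$ extends the directional full supports of \cite{LL12} to DRLs. Item $(iii)$ is the familiar exactness of bucket elimination.

Solvers usually also delete each value $a$ with $C_\emptyset\odot C_i(a)=\bot$, so that it cannot serve as a support. Neither Definition~\ref{def:cons} nor the definition in \cite{Bov08} requires this. It is obtained by deleting such values and running \textsc{Sweep} again, until none is left or a domain is empty. For fixed $k$ this takes $O(ned^{k+1})$ operations, which is still within the bound of \cite{Bov08}.

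\section{Enforcing Existential Consistency\\ over Finite Divisible Residuated Lattices} \label{sect:finite}

This section adds a condition that involves all the constraints around a variable at once. Following the cost-providing partitions of \cite{LL12}, the input specifies a set $K(i,Y)\subseteq Y\setminus\{i\}$ for each $i\in Y\in\Sc$ with $|Y|\geq2$. For fixed $i$ these sets must be pairwise disjoint. When $k=2$ we always take $K(i,\{i,j\})=\{j\}$.

\begin{definition}[Existential Consistency]
For $i\in X$, define a table on $\{i\}$ by
$$E_i=C_i\odot\bigodot_{i\in Y\in\Sc,\ |Y|\geq2}\Big(\Big(C_Y\odot\bigodot_{j\in K(i,Y)}C_j\Big)\pr\{i\}\Big).$$
A CSP is \emph{existentially consistent} if
\begin{equation} \tag{E} \label{eq:E}
C_\emptyset=C_\emptyset\odot(E_i\pr\emptyset)\qquad\text{for all } i\in X.
\end{equation}
\end{definition}

In a cost chain, $x\odot y=x\neq\bot$ forces $y=0$. So for a binary weighted CSP with no deletable value, \eqref{eq:H}, \eqref{eq:D} and \eqref{eq:E} together are the property EDAC of \cite{GHZL05}. In the rest of the paper, inequalities between costs refer to their \emph{numerical} order.

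\begin{lemma}[Weighted Problems] \label{lemma:weighted}
Given a CSP over $\mathbf{W}_m$, with $m$ and all costs in binary, one can compute in polynomial time an equivalent CSP over $\mathbf{W}_m$ with the same scopes that satisfies \eqref{eq:H}, \eqref{eq:D} and \eqref{eq:E}. Every entry equal to $m$ in the input is equal to $m$ in the output.
\end{lemma}
\begin{proof}
Set aside the constraints of arity above $k$, and regard the others as tables over $\mathbf{W}_\infty$. Let $h=|\Sc|$, and let $N$ be the total number of their entries. The truncation $x\mapsto\min(x,m)$ from $\mathbf{W}_\infty$ to $\mathbf{W}_m$ preserves $\odot$ and $\vee$, hence it preserves the three conditions. It thus suffices to reach them over $\mathbf{W}_\infty$ while keeping the truncated cost of every assignment.

\emph{Shifts.} For a family of maps $\varphi_{Y,Z}:l(Z)\to\mathbb{Q}$, indexed by the pairs $Z\subsetneq Y$ in $\Sc$, the \emph{shift} by $\varphi$ has the tables
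$$C^\varphi_Y(t)=C_Y(t)+\sum_{U\supsetneq Y}\varphi_{U,Y}(t)-\sum_{Z\subsetneq Y}\varphi_{Y,Z}(t|_Z).$$
A shift preserves the cost of every assignment and the set of infinite entries. Let $\lambda$ be the supremum of $C^\varphi_\emptyset$ over the shifts with no negative entry. If $C_\emptyset=\infty$, then $\lambda=\infty$. Otherwise $\lambda$ is the value of a feasible linear program of polynomial size, as in \cite{CGS07}. Every assignment costs at least $\lambda$, and two problems related by a shift have the same $\lambda$.

\emph{Rounding.} Suppose that $\lambda$ is finite. Take an optimal $\varphi$ and round all its values down to integers. Each entry involves fewer than $h$ values of $\varphi$, so it changes by less than $h$. Next subtract $h$ from $\varphi_{Y,\emptyset}$ for every $Y\neq\emptyset$. All entries with nonempty scope are now nonnegative integers, and
$$C^\varphi_\emptyset>\lambda-h-h(h-1)=\lambda-h^2.$$
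We apply this shift if $C^\varphi_\emptyset>C_\emptyset$, and otherwise do nothing. In both cases the result is a problem over $\mathbf{W}_\infty$ in which $C_\emptyset$ has not decreased and exceeds $\lambda-h^2$.

\emph{The algorithm.} Repeat the following round.
\begin{enumerate}
\item Replace every entry that is at least $m$ by $\infty$. Set the guard of each infinite entry to $\infty$, and every other guard to $0$.
\item Compute $\lambda$. If $\lambda\geq m$, return tables that are constantly $m$. Otherwise perform the rounding above.
\item Run \textsc{Sweep} with the current guards.
\item If \eqref{eq:E} holds, return the truncated problem. Otherwise choose $i$ at which it fails. For each $Y\in\Sc$ with $i\in Y$ and $|Y|\geq2$, call \textsc{Extend}$(\{j\},Y)$ for all $j\in K(i,Y)$, and then \textsc{Project}$(Y,\{i\})$. Finally call \textsc{Project}$(\{i\},\emptyset)$.
\end{enumerate}
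A problem returned in Step~2 satisfies the three conditions trivially, and it is equivalent to the input because all assignments have truncated cost $m$. A problem returned in Step~4 is correct by Lemmas~\ref{lemma:inv} and \ref{lemma:sound}. If Step~4 does not return, then $C_\emptyset$ is finite and $\delta=\min_aE_i(a)\geq1$. As the sets $K(i,Y)$ are disjoint, the calls before the last one turn $C_i$ into the table $E_i$ computed at the start of the step. The last call therefore adds $\delta$ to $C_\emptyset$.

\emph{Infinite entries.} Each call preserves the property that a guard is $\infty$ if its entry is infinite and $0$ otherwise. To see this, fix $u\in l(Z)$ and consider the amount moved, which is $F(u)$ in \textsc{Project} and $C_Z(u)$ in \textsc{Extend}. If it is finite, the call acts as a shift on $u$ and its extensions, and their guards do not change. If it is infinite, then $C_Z(u)$, all $C_Y(t)$ with $t|_Z=u$, and their guards are infinite after the call. It follows that infinite entries stay infinite, which proves the last claim of the lemma. It also follows that a call creating no new infinite entry is a shift.

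\emph{Running time.} At most $N$ rounds create an infinite entry. Consider consecutive rounds that create none and do not return. They perform only shifts, so $\lambda$ is constant and $C_\emptyset\leq\lambda<m$ throughout. After the first rounding we have $C_\emptyset>\lambda-h^2$. No step decreases $C_\emptyset$, and each round increases it by at least $1$. Hence there are fewer than $h^2$ such rounds in a row, and $O(Nh^2)$ rounds in all.

After Step~1 all finite entries are below $m$. The linear program is solved in polynomial time, with a solution of polynomial length. A round makes polynomially many calls, and each call at most doubles the largest finite entry. So every round takes polynomial time.
\end{proof}

\begin{theorem} \label{theor:finite}
Given a poset product presentation of a finite DRL $\mathbf{A}$, a CSP $\mathbf{P}$ over $\mathbf{A}$, the number $k$ and the sets $K(i,Y)$, one can compute in polynomial time a CSP over $\mathbf{A}$ that is equivalent to $\mathbf{P}$, has the same scopes, and satisfies \eqref{eq:H}, \eqref{eq:D} and \eqref{eq:E}.
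\end{theorem}
\begin{proof}
We compute the output one coordinate at a time, treating $p\in\Pi$ after all $q>p$. Take the $p$th coordinate of $\mathbf{P}$, which is a CSP over $\mathbf{W}_{m_p}$. Set to $m_p$ every entry whose output coordinate at some $q>p$ is nonzero.

This preserves equivalence at $p$. Indeed, an assignment using such an entry has nonzero cost at $q$ in the output, hence also in $\mathbf{P}$. Its value in $\mathbf{P}$ belongs to $A$, so its cost at $p$ was already $m_p$.

Now apply Lemma~\ref{lemma:weighted} to obtain the $p$th coordinate of the output. The entries set to $m_p$ keep that value, so by Fact~\ref{fact:poset} the coordinates of each output entry form an element of $A$. Equivalence and the three conditions are equations in $\odot$ and $\vee$. They hold in every coordinate, hence in $\mathbf{A}$.
\end{proof}

Value deletion can be added as in Section~\ref{sect:dir}, with at most $nd$ further runs. In particular, EDAC can be enforced on binary weighted CSPs, within the integers, in time polynomial in $e$, $d$ and $\log m$. The rounding moves many costs simultaneously, and we do not claim that the output is reachable by projections and extensions alone.

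\section{Limits of Existential Consistency} \label{sect:limit}

This section shows that \eqref{eq:E} cannot be added to Theorem~\ref{theor:main}, even for $k=2$. The reason is that the three conditions together can force a cost to be halved, up to a prescribed error.

Let $\Gamma$ be a totally ordered abelian group, and let $0<\varepsilon<M$ in $\Gamma$. We define a CSP $\mathbf{Q}(M,\varepsilon)$ over $\mathbf{W}(\Gamma,20M)$. The variables $v=1,\dots,6$ have domain $\{0,1\}$ and unary costs $C_v(z)=w_vz$, where
$$(w_1,\dots,w_6)=(0,0,\varepsilon,\varepsilon,M,M).$$
The variables $T=7,8$ range over the vectors $\tau\in\{0,1\}^6$ with exactly three ones. Put $\ell_{T,v}(z)=1-z$ if $T=8$ and $v\leq4$, and $\ell_{T,v}(z)=z$ otherwise. For each of the twelve pairs $(v,T)$ there is a constraint
$$C_{\{v,T\}}(z,\tau)=M\cdot[\ell_{T,v}(z)\neq\tau_v],$$
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. The constraints $C_7$, $C_8$ and $C_\emptyset$ are trivial.

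\begin{lemma}[Halving] \label{lemma:half}
Let $\mathbf{Q}'$ be a CSP of arity at most $2$ that is equivalent to $\mathbf{Q}(M,\varepsilon)$ and satisfies \eqref{eq:H}, \eqref{eq:D} and \eqref{eq:E} for $k=2$. Then $\mathbf{Q}'$ has an entry $y$ with $M-\varepsilon\leq2y\leq M$.
\end{lemma}
\begin{proof}
Every assignment costs at most $14M+2\varepsilon<20M$. So the costs of assignments are untruncated sums in both problems, no entry of $\mathbf{Q}'$ is $\bot$, and the three conditions assert the existence of supports of cost $0$. Write $C'$ for the constraints of $\mathbf{Q}'$.

\emph{The binary constraints.} Fixing all variables but two shows that on each pair, the tables of the two problems differ by a function of the form $\alpha(a)+\beta(b)$, a missing table being read as zero. In particular the twelve scopes $\{v,T\}$ occur in $\mathbf{Q}'$, as their original tables are not of this form. Any other binary table of $\mathbf{Q}'$ is of this form, and by \eqref{eq:H} it has minimum $0$ in each row and each column. Hence it is zero.

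Fix $v$ and $T$, and write $\ell=\ell_{T,v}(z)$. For some function $\alpha$ and some $f=f_{T,v}\in\Gamma$,
$$C'_{\{v,T\}}(z,\tau)=M\cdot[\ell\neq\tau_v]+\alpha(\tau)-f\ell.$$
For each $\tau$, the entry at $\ell=0$ minus the entry at $\ell=1$ is $f+M$ or $f-M$. Both values of $\ell$ have a support of cost $0$, so $-M\leq f\leq M$. The entry at $\ell=\tau_v$ is then the minimum of the two, and it vanishes by \eqref{eq:H}. Therefore
\begin{equation} \label{eq:edge}
C'_{\{v,T\}}(z,\tau)=M\cdot[\ell\neq\tau_v]+f_{T,v}(\tau_v-\ell).
\end{equation}
This is $M+f_{T,v}$ when $(\tau_v,\ell)=(1,0)$, and $M-f_{T,v}$ when $(\tau_v,\ell)=(0,1)$. By equivalence, up to additive constants,
\begin{equation} \label{eq:unary}
C'_T(\tau)=-\sum_{v}f_{T,v}\tau_v,\qquad C'_v(z)=w_vz+\sum_{T}f_{T,v}\,\ell_{T,v}(z).
\end{equation}

\emph{The directional condition.} We claim that $f_{T,v}$ does not depend on $v$. Suppose otherwise, and let $v$ attain the minimum, so that $f_{T,v}<M$. By \eqref{eq:D}, the value of $v$ with $\ell=1$ has a support $\tau$ with $C'_T(\tau)=0$, and $\tau_v=1$ by \eqref{eq:edge}. By \eqref{eq:unary}, the ones of $\tau$ select three largest among $f_{T,1},\dots,f_{T,6}$. So the three unselected coordinates also attain the minimum, and at least four coordinates attain it. Symmetrically, let $v$ attain the maximum, so that $f_{T,v}>-M$. The value with $\ell=0$ has a support $\tau$ with $C'_T(\tau)=0$ and $\tau_v=0$, so at least four coordinates attain the maximum. This is impossible with six coordinates.

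Write $f_T$ for the common value, and put
$$\sigma=f_7-f_8,\qquad\rho=M+f_7+f_8.$$
Let $r_{T,v}$ be the cost $C'_v$ at $\ell_{T,v}=1$ minus the cost $C'_v$ at $\ell_{T,v}=0$. By \eqref{eq:unary},
\begin{align*}
r_7&=(\sigma,\ \sigma,\ \sigma+\varepsilon,\ \sigma+\varepsilon,\ \rho,\ \rho),\\
r_8&=(-\sigma,\ -\sigma,\ -\sigma-\varepsilon,\ -\sigma-\varepsilon,\ \rho,\ \rho).
\end{align*}

\emph{The existential condition.} By \eqref{eq:E} at $T$, there is a $\tau$ such that every $v$ has a value $z$ with $C'_v(z)=C'_{\{v,T\}}(z,\tau)=0$. If $r_{T,v}>0$, this value has $\ell=0$, so $\tau_v=0$ unless $f_T=-M$. If $r_{T,v}<0$, it has $\ell=1$, so $\tau_v=1$ unless $f_T=M$. Since $\tau$ has three zeros and three ones:
\begin{quote}
if $r_T$ has at least four positive coordinates, then $f_T=-M$;\\
if $r_T$ has at least four negative coordinates, then $f_T=M$.
\end{quote}
If $\sigma>0$, this gives $f_7=-M$, whence $\sigma\leq0$. If $\sigma<-\varepsilon$, it gives $f_7=M$, whence $\sigma\geq0$. Both are contradictions, so $-\varepsilon\leq\sigma\leq0$.

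At least one of $\sigma$ and $\sigma+\varepsilon$ is nonzero. So if $\rho\neq0$, then one of $r_7$, $r_8$ has four coordinates with the sign of $\rho$. If $\rho>0$, then one of $f_7$, $f_8$ is $-M$ and the other is at most $-M+\varepsilon$, whence $\rho\leq\varepsilon-M<0$. If $\rho<0$, then one of them is $M$, whence $\rho\geq M>0$. Therefore $\rho=0$.

By \eqref{eq:edge}, $y=M+f_7$ is an entry of $\mathbf{Q}'$. It satisfies $2y=M+\rho+\sigma=M+\sigma$, which lies between $M-\varepsilon$ and $M$.
\end{proof}

Call an algorithm \emph{algebraic} if it obtains grades only by applying the DRL operations to input entries, to $\top$ and $\bot$, and to earlier results. It may compare grades freely. Both \textsc{Sweep} and the algorithm of \cite{Bov08} are algebraic, whereas the algorithm of Section~\ref{sect:finite} uses the numerical presentation.

\begin{theorem} \label{theor:limit}
Let $k=2$, with the variables in their natural order.
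\begin{enumerate}
\item[$(i)$] There is a binary CSP on eight variables, over an infinite $MV$-chain, such that no equivalent CSP of arity at most $2$ satisfies \eqref{eq:H}, \eqref{eq:D} and \eqref{eq:E}.
\item[$(ii)$] Let $M\geq2$ be an integer. An algebraic algorithm that turns $\mathbf{Q}(M,1)$, over $\mathbf{W}_{20M}$, into an equivalent CSP of arity at most $2$ satisfying these conditions performs at least $\log_2\lfloor M/2\rfloor$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Let $\Gamma=\mathbb{Z}\times\mathbb{Z}$, ordered lexicographically, with $M=(1,0)$ and $\varepsilon=(0,1)$. If $M-\varepsilon\leq2y\leq M$, then the first coordinate of $2y$ is $1$, which is impossible. Apply Lemma~\ref{lemma:half}.

$(ii)$ By Lemma~\ref{lemma:half}, the output contains the cost $\lfloor M/2\rfloor$, whose distance from $M\mathbb{Z}$ is $\lfloor M/2\rfloor$. The input entries and the constants are at distance at most $1$ from $M\mathbb{Z}$. An operation on $x$ and $y$ returns one of $x$, $y$, $x+y$, $y-x$, $0$ and $20M$. So each operation at most doubles the largest distance obtained so far.
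\end{proof}

\end{document}
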